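# Learning to Broker Bilateral Trade from Profit Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker between a seller and a buyer can learn the most profitable truthful mechanism with regret $\tilde O(\sqrt T)$, if valuations are smooth or i.i.d. The known algorithms read both valuations in every round, even when no trade occurs. We ask how much of this information is needed.

We show that the broker's own realized profit suffices. With this bandit feedback we obtain regret $\tilde O(\sqrt T)$ in both settings, which is optimal up to logarithmic factors. A broker restricted to posted prices suffers $\tilde\Theta(T^{2/3})$ with the same feedback, against a weaker benchmark. Our main tool is a multiscale exploration rule whose additional trades pay for the variance of importance weighting.

The precision of the feedback is essential. Our rate requires $\Omega(\log T)$ bits per round. If the broker sees only whether trade occurred, the minimax regret on smooth instances lies between $\Omega(T^{7/9}/\log T)$ and $O(T^{4/5})$.

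## 1 Introduction

A broker who buys from a seller and resells to a buyer must set terms without knowing what the good is worth to either (Myerson and Satterthwaite, 1983). The most profitable truthful mechanism is generally not a pair of prices. Each agent's price depends on the other's bid, so the broker has to learn an entire monotone curve. Di Gregorio, Dütting, Fusco and Schwiegelshohn show that this is possible with regret $\tilde O(\sqrt T)$, first for i.i.d. valuations (2025) and then against a $\sigma$-smooth adversary (2026).

Both results use full feedback, which the second paper motivates by noting that payments are computed from the valuations. But what a mechanism processes need not be available to whoever tunes it. Bids may be sealed or discarded, and failed negotiations may leave no record. *Can the broker learn the best mechanism by looking only at its own accounts?*

### 1.1 Our Results

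The answer is yes, at essentially no cost. From its realized profit alone, the broker achieves regret
$$O\big(\sqrt{T\log (T/\sigma)}\,\log^{3/2}T\big)$$
against a $\sigma$-smooth adversary (Theorem 2), and $O(\sqrt T\log^2T)$ for an arbitrary i.i.d. distribution (Theorem 3). The algorithms use polynomially many operations in $T$ and $1/\sigma$. For comparison, the full-feedback algorithm of Di Gregorio et al. (2026) has regret $O(\sigma^{-1}\sqrt T\log T)$ and runs in exponential time. Both of their papers prove $\Omega(\sqrt T)$ lower bounds under full feedback.

Coarser feedback is provably worse. Any feedback with $m$ possible values forces regret $\Omega(T^{2/3}m^{-1/3})$ (Theorem 4). The trade indicator alone forces $\Omega(T^{7/9}/\log T)$ (Theorem 5), although it still permits $O((T/\sigma)^{4/5})$ (Theorem 6). Both lower bounds use i.i.d. instances with constant $\sigma$. We do not close the gap between $7/9$ and $4/5$.

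| Feedback | Posted prices (prior work) | All truthful mechanisms (this paper) |
|---|---|---|
| Realized profit | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\sqrt T)$ |
| Trade indicator | $\tilde\Theta(T^{2/3})$ | $\tilde\Omega(T^{7/9})$, and $O(T^{4/5})$ for fixed $\sigma$ |

In each column the learner and the benchmark use the same class. The larger class is thus easier to learn under one feedback and harder under the other.

### 1.2 Technical Challenges

**Exploration at Every Scale.** Suppose first that valuations are seen only when trade occurs. Forcing a trade in a $\gamma$ fraction of the rounds, and feeding these rounds to a full-feedback learner, gives regret about $\gamma T+\sqrt{T/\gamma}$. This is $T^{2/3}$ at best. Chaining uses learning rate about $2^h/\sqrt T$ at scale $2^{-h}$, and importance weighting calls for observation probabilities of the same order. We therefore explore often at fine scales, but only close to the current boundary.

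**Discontinuous Profit.** Nearby mechanisms can differ by a constant in profit, so the variance does not shrink with the scale. We split profit into a discontinuous trade term and a Lipschitz information rent. Our exploration rule makes the additional trades cover the entire second-order error of the first term (Lemma 4). Only the additional rent is a real cost, and it telescopes along rows and columns (Lemma 3).

**From Trades to Profits.** Each price may depend on the other agent's bid without affecting truthfulness. A tiny deformation of the boundary can therefore write the location of a trading pair into the low-order digits of the profit. Posted prices have no such freedom.

### 1.3 Additional Related Work

**Profit Maximization with Partial Feedback.** Brüstle et al. (2026) and Castiglioni et al. (2026) obtain regret $\tilde O(T^{2/3})$ for posted prices, matching the lower bound of Kleinberg and Leighton (2003). Cesa-Bianchi, Gentile and Mansour (2015) learn a single reserve price from revenue alone with regret $\tilde O(\sqrt T)$. We know of no earlier partial-feedback result for the class of all truthful bilateral trade mechanisms.

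**Chaining and One-Sided Feedback.** Observing only the accepted instances is known as apple tasting (Helmbold et al., 2000). The closest technical work is by Cesa-Bianchi et al. (2017), who study algorithmic chaining under one-sided feedback. Their chaining requires Lipschitz losses, and their nonparametric rates under this feedback are polynomially worse than under full feedback. Our potential is that of nested exponential weights (Martin et al., 2022), with learning rates similar to those of Di Gregorio et al. (2026). The representation of mechanisms as weighted paths is due to Aggarwal et al. (2024).

## 2 Model and Preliminaries

**Mechanisms.** A valuation is a pair $v=(s,b)\in[0,1]^2$, with the seller first. We identify a dominant-strategy incentive compatible, individually rational mechanism with its allocation region $A$ (Di Gregorio et al., 2026, Proposition 1). This is a closed set that is *monotone*: decreasing $s$ or increasing $b$ preserves membership. On a trade, the buyer pays $q_A(s)$ and the seller receives $p_A(b)$, where
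$$q_A(s)=\min\{b':(s,b')\in A\},\qquad p_A(b)=\max\{s':(s',b)\in A\}.$$
With $\min\emptyset=1$ and $\max\emptyset=0$, both functions are nondecreasing, and
$$\mathsf{profit}(A,v)=(b-s)\mathbf 1_A(v)-(b-q_A(s))_+-(p_A(b)-s)_+.\tag{1}$$

**Regret.** In round $t$ the learner posts $A^t$ and a pair $v^t$ arrives. The regret is
$$R_T=\sup_A\sum_{t=1}^T\mathbb E\big[\mathsf{profit}(A,v^t)-\mathsf{profit}(A^t,v^t)\big].$$
A *$\sigma$-smooth adversary* fixes independent variables $v^1,\dots,v^T$, each with density at most $1/\sigma$. In the *i.i.d. setting* the $v^t$ share one arbitrary distribution. The learner knows $T\ge3$ and, where relevant, $\sigma$.

**Feedback.** Under *censored feedback* the learner sees $v^t$ if trade occurs, and otherwise learns only that it did not. Under *profit feedback* it sees $\mathsf{profit}(A^t,v^t)$. Under *one-bit feedback* it sees $\mathbf 1_{A^t}(v^t)$.

## 3 Grid Mechanisms and Their Skeletons

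A grid divides the unit square into columns $(s_{i-1},s_i]$ and rows $[b_{j-1},b_j)$. The first column also contains $0$, and the last row contains $1$. The *mesh* $\mu$ is the largest width of a row or column. A *grid mechanism* is a monotone union of tiles. Its profit depends only on the tile of $v$, so we also write $v=(i,j)$.

**Lemma 1 (Rounding).** *Choose a point in the closure of each column and each row, and let $(\hat s,\hat b)$ be the points chosen for the tile of $v$. For every mechanism $A$ there are nondecreasing $q,p:[0,1]\to[0,1]$, depending only on $A$, and a grid mechanism $A'\subseteq\{b-s\ge-2\mu\}$ such that, whenever $\hat s\le s$ and $\hat b\ge b$,*
$$\mathsf{profit}(A,v)-\mathsf{profit}(A',v)\le q(s)-q(\hat s)+p(\hat b)-p(b)+4\mu .$$
*In particular, on the uniform $K\times K$ grid, one $A'$ loses at most $6/(\sigma K)$ in expectation under every $\sigma$-smooth distribution.*

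*Proof.* By (1), intersecting $A$ with $\{b\ge s\}$ never decreases profit, so assume $A\subseteq\{b\ge s\}$. Put $q=q_A$ and $p=p_A$. Let $A'$ consist of the tiles with $(\hat s,\hat b)\in A$.

Then $A'\subseteq\{b-s\ge-2\mu\}$, and for the valuations in question $v\in A$ implies $v\in A'$. So the first term of (1) drops by at most $2\mu$. For the other two terms, use $q_{A'}(s)\ge q(\hat s)-\mu$ and $p_{A'}(b)\le p(\hat b)+\mu$.

On the uniform grid, choose upper-left corners. Each row and column has probability at most $1/(\sigma K)$, and the increments of $q$ and of $p$ each sum to at most $1$. ∎

A *$K$-grid* has $K$ columns, $K$ rows and mesh $\mu\le8/K$, where $K\ge2$ is a power of two. For a tile $v=(i,j)$ and a function $x$ on tiles, define $w(v)=b_{j-1}-s_i$ and
$$\mathsf{rent}(x,v)=\sum_{j'<j}(b_{j'}-b_{j'-1})\,x(i,j')+\sum_{i'>i}(s_{i'}-s_{i'-1})\,x(i',j).$$
Identifying a grid mechanism with its indicator, we have
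$$\mathsf{profit}(A,v)=w(v)\mathbf 1_A(v)-\mathsf{rent}(A,v).\tag{2}$$
The rent is nonnegative and vanishes when $v\notin A$. Let $U$ be the monotone set of tiles with $w\ge0$.

**The Skeleton Tree.** The boundary of a grid mechanism is a lattice path of $2K=2^H$ right and up steps from $(0,0)$ to $(K,K)$. Its *level-$h$ skeleton* lists every $d_h$-th vertex, where $d_h=2^{H-h}$. The skeletons form a tree whose leaves are the grid mechanisms. A node at level $h$ has at most $(K+1)^{2^h}$ children. The *hull* of a node is the union of the mechanisms below it. Write $\delta_h=\mu d_h\le16\cdot2^{-h}$.

**Lemma 2.** *Two mechanisms with the same level-$h$ skeleton differ in at most $d_h$ tiles of each row and each column. In particular, their rents differ by at most $2\delta_h$.*

*Proof.* Both paths cross a given row or column between the same two consecutive skeleton vertices, and these are $d_h$ steps apart. ∎

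## 4 Learning from Censored Feedback

Fix a $K$-grid and an integer $L\ge0$. Let $\gamma_h=2^{h-L}$ for $h\le L$ and $\gamma_h=3^{h-L}$ for $h>L$. Put $\eta_h=\gamma_h/2$. Sums over $h$ range over $0\le h<H$.

**The Potential.** Given a score $G(A)$ for each grid mechanism, set $\Phi_G=G$ on the leaves. For a node $S$ at level $h<H$, set
$$\Phi_G(S)=\frac1{\eta_h}\ln\sum_{S'\text{ child of }S}e^{\eta_h\Phi_G(S')}.$$
Walk down from the root, moving from $S$ to $S'$ with probability $e^{\eta_h(\Phi_G(S')-\Phi_G(S))}$. This produces random nodes $S_0,\dots,S_H=A$. For a function $f$ on the leaves, the increments $\mathcal E_h(f)=\Phi_{G+f}(S_h)-\Phi_G(S_h)$ satisfy
$$\mathcal E_H(f)=f(A),\qquad \mathcal E_h(f)=\frac1{\eta_h}\ln\mathbb E\big[e^{\eta_h\mathcal E_{h+1}(f)}\mid S_h\big].\tag{3}$$
Thus $\mathcal E_0$ is a convex functional with $\mathcal E_0(0)=0$.

**The Exploration Rule.** Let $x_h(v)>0$ be the probability that the hull of $S_h$ contains $v$. Then $1=x_0\ge\dots\ge x_H$, and $x:=x_H$ is the trade probability of $A$. Put $y_H=x$ and, moving up the levels,
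$$\begin{aligned}y_h&=y_{h+1}+\min\{1,\gamma_h/x_h\}\,(x_h-y_{h+1})\\&=\min\{x_h,\gamma_h\}+(1-\gamma_h/x_h)_+\,y_{h+1}.\end{aligned}\tag{4}$$
The first form gives $x\le y_{h+1}\le y_h\le x_h$. The second is nondecreasing in both $x_h$ and $y_{h+1}$. Since hulls are monotone, every superlevel set of $y:=y_0$ is therefore a grid mechanism.

**The Algorithm: Hull-Mech.** Start with $G=0$. In each round:

1. Compute $y$ from $G$.
2. Draw $u$ uniformly from $(0,1]$ and post $B=\{v\in U:y(v)\ge u\}$.
3. If trade occurs in tile $v$, add $\mathsf{profit}(A,v)/y(v)$ to $G(A)$ for every $A$.

**The Analysis.** We first bound the rent spent on exploration. Let $\Psi_h(z)=\int_0^z\min\{1,\gamma_h/u\}\,du$.

**Lemma 3 (Cost of Exploring).** *For every tile $v$,* $\ \mathsf{rent}(y,v)\le\mathsf{rent}(x,v)+2\sum_h\delta_h\Psi_h(1)$.

*Proof.* The integrand of $\Psi_h$ is nonincreasing, so (4) gives $y_h-y_{h+1}\le\Psi_h(x_h)-\Psi_h(x)$. By Lemma 2, $x_h(i,j)\le x(i,j+d_h)$, where we set $x=1$ above the top row. The sum over a column then telescopes:
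$$\sum_j(y_h-y_{h+1})(i,j)\le\sum_j\big[\Psi_h(x(i,j+d_h))-\Psi_h(x(i,j))\big]\le d_h\Psi_h(1).$$
The same holds for rows. The rent involves one row and one column, with coefficients in $[0,\mu]$. Summing over $h$ proves the claim. ∎

The next two lemmas bound the response of the potential to the two terms of (2). In both, the tile $v$ is fixed and $\beta_h=\gamma_h/y(v)$.

**Lemma 4 (The Trade Term).** *If $f_1(A)=2\cdot\mathbf 1_A(v)/y(v)$, then $\mathcal E_0(f_1)\le2$.*

*Proof.* We omit the argument $v$. Let $Z_h=\frac y2\mathcal E_h(f_1)$. By (3),
$$Z_H=\mathbf 1_A(v),\qquad Z_h=\beta_h^{-1}\ln\mathbb E[e^{\beta_hZ_{h+1}}\mid S_h].$$
So $Z_h\in[0,1]$, and $Z_h=0$ unless the hull of $S_h$ contains $v$. We prove $\mathbb EZ_h\le y_h$ by downward induction. The case $h=H$ is an equality, and the case $h=0$ is the lemma.

If $x_h\le\gamma_h$, then $\mathbb EZ_h\le x_h=y_h$. Otherwise (4) gives $y\ge y_h\ge\gamma_h$, so $\beta_h\le1$. Let $M=\mathbb E[Z_{h+1}\mid S_h]$. The conditional variance of $Z_{h+1}$ is at most $M(1-M)$. Applying $e^a\le1+a+a^2$ to $a=\beta_h(Z_{h+1}-M)\le1$ yields
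$$Z_h\le M+\beta_hM(1-M).$$
Put $z=\mathbb EM$. By induction, $z\le y_{h+1}\le\min\{y,x_h\}$. Since $M$ vanishes outside an event of probability $x_h$, Cauchy–Schwarz gives $\mathbb EM^2\ge z^2/x_h$. Hence
$$\mathbb EZ_h\le z+\frac{\gamma_h z}{y}\Big(1-\frac z{x_h}\Big)\le z+\gamma_h\Big(1-\frac z{x_h}\Big)=\gamma_h+\Big(1-\frac{\gamma_h}{x_h}\Big)z\le y_h.\qquad∎$$

**Lemma 5 (The Rent Term).** *If $f_2(A)=-2\,\mathsf{rent}(A,v)/y(v)$, then*
$$\tfrac{y(v)}2\,\mathcal E_0(f_2)\le-\mathsf{rent}(x,v)+2\sum_h\gamma_h\delta_h^2 .$$

*Proof.* Let $W_h=-\frac{y(v)}2\mathcal E_h(f_2)$. By (3),
$$W_H=\mathsf{rent}(A,v),\qquad W_h=-\beta_h^{-1}\ln\mathbb E[e^{-\beta_hW_{h+1}}\mid S_h].$$
Let $r_h$ be the least rent of a leaf below $S_h$, and put $\ell=W_{h+1}-r_h\ge0$. Jensen's inequality gives $W_{h+1}\le\mathbb E[W_H\mid S_{h+1}]$. By Lemma 2, and because the rent vanishes without trade, $W_H-r_h\le2\delta_h\mathbf 1_A(v)$. Thus $\ell\le2\delta_h\mathbb P(v\in A\mid S_{h+1})$, and so
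$$\mathbb E\ell^2\le4\delta_h^2x(v)\le4\delta_h^2y(v).$$
Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we obtain
$$\mathbb EW_h\ge\mathbb EW_{h+1}-\tfrac{\beta_h}2\mathbb E\ell^2\ge\mathbb EW_{h+1}-2\gamma_h\delta_h^2 .$$
Sum over $h$ and note that $\mathbb EW_H=\mathsf{rent}(x,v)$. ∎

**Theorem 1.** *For every $K$-grid and every sequence of valuations, Hull-Mech with a suitable $L=L(K,T)$ has expected regret $O(\sqrt{T\log K}\log^{3/2}T)$ against every grid mechanism. It needs only the tiles of the pairs that trade. It uses $O(K^3)$ arithmetic operations, exponentials and logarithms per round.*

*Proof.* Condition on the past, and let $v$ be the current tile. If $v\notin U$, the learner earns nothing and the potential does not change.

If $v\in U$, trade has probability $y(v)$, and the update is $\frac12(w(v)f_1+f_2)$. Since $\mathcal E_0$ is convex, $\mathcal E_0(0)=0$ and $w(v)\in[0,1]$, the expected increase of the root potential is at most
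$$\tfrac{y(v)}2\big(w(v)\,\mathcal E_0(f_1)+\mathcal E_0(f_2)\big)\le w(v)y(v)-\mathsf{rent}(y,v)+\varepsilon .$$
The inequality uses Lemmas 3–5, with
$$\varepsilon=2\sum_h\big(\delta_h\Psi_h(1)+\gamma_h\delta_h^2\big)=O\big((L+1)^22^{-L}\big).$$
Here we used $\Psi_h(1)\le(L+1)\gamma_h$ for $h\le L$, and $\Psi_h(1)=1$ for $h>L$. By (2), the learner's expected profit is
$$w(v)y(v)-\mathsf{rent}(y\mathbf 1_U,v)\ge w(v)y(v)-\mathsf{rent}(y,v).$$
So in expectation the potential grows by at most the learner's profit plus $\varepsilon$.

The initial potential is at most $\sum_h2^h\ln(K+1)/\eta_h=O((L+1)2^L\log K)$. The final potential is at least $G(A)$ for every $A$. Since profit is nonpositive outside $U$,
$$\mathbb EG(A)=\sum_t\mathsf{profit}(A,v^t)\mathbf 1_U(v^t)\ge\sum_t\mathsf{profit}(A,v^t).$$
The regret is therefore $O\big((L+1)2^L\log K+T(L+1)^22^{-L}\big)$. If $\ln K>T$ the claimed bound is trivial. Otherwise take $L=\lceil\frac12\log_2(T\ln T/\ln K)\rceil$.

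It remains to implement the algorithm. The buyer's payment is determined by the edge crossing the column of $v$, and the seller's by the edge crossing its row. So $G$ is a sum of edge weights. By induction, the potential of a level-$h$ skeleton is a sum of terms $\varphi_h(z,z')$ over its consecutive vertices, where $\varphi_H$ is the edge weight and
$$\varphi_h(z,z')=\eta_h^{-1}\ln\sum_{\text{midpoints }z''}e^{\eta_h(\varphi_{h+1}(z,z'')+\varphi_{h+1}(z'',z'))}.$$
Given $S_h$, the walk chooses these midpoints independently. Level $h$ has $O(K^2)$ possible pairs, each with $O(d_h)$ midpoints. An upward pass computes all $\varphi_h$, and a downward pass computes the probability of each pair. A pair contributes the tiles with $z_1<i\le z_1'$ and $j>z_2$ to the hull, so prefix sums give $x_h$. The total work is $O(K^2\sum_hd_h)=O(K^3)$. ∎

## 5 A Reduction from Profit Feedback to Censored Feedback

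Call $v=(s,b)$ *$\tau$-safe* if $|s-s_i|>\tau$ and $|b-b_i|>\tau$ for all $0<i<K$. Let $\mathcal D=\{b_j-s_i:0\le i,j\le K\}$. This set contains $0$ and every profit of a grid mechanism.

**Lemma 6 (Marking the Payments).** *Let $\tau>0$ be smaller than the least gap between distinct elements of $\mathcal D$. For each grid mechanism $B\subseteq U$ there is a mechanism $\tilde B$ such that, for every $\tau$-safe $v$:*

1. *$\mathsf{profit}(\tilde B,v)\ge\mathsf{profit}(B,v)-\tau$;*
2. *$\mathsf{profit}(\tilde B,v)$ determines whether $v\in B$ and, if so, the tile of $v$.*

*Proof.* Let $\rho=\tau/(2K^2)$. For each column $i$ that meets $B$, let $q_i$ be its buyer price. For each row $j$ that meets $B$, let $p_j$ be its seller price. Since $B\subseteq U$, these prices lie on interior grid lines. Define
$$\tilde B=\bigcup_i[0,s_i]\times[q_i-\rho(K-i),1]\ \cup\ \bigcup_j[0,p_j+\rho Kj]\times[b_{j-1},1].$$
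This is a closed monotone subset of the square. Each rectangle is a rectangle contained in $B$, with one side moved by at most $\tau$. So a safe $v$ lies in $\tilde B$ exactly when it lies in $B$.

Let $v\in B$ be safe, in tile $(i,j)$. Among rectangles of the first kind that meet the vertical line through $v$, the lowest has index $i$. If a rectangle of the second kind with index $j'$ meets that line, safety gives $(i,j')\in B$, and so $b_{j'-1}\ge q_i$. The buyer therefore pays $q_i-\rho(K-i)$. Symmetrically, the seller receives $p_j+\rho Kj$. Thus, for all safe $v$,
$$\mathsf{profit}(\tilde B,v)=\mathsf{profit}(B,v)-\rho\,(Kj+K-i)\,\mathbf 1_B(v).$$
The integers $Kj+K-i$ are positive, distinct and at most $2K^2$. Rounding the observed profit up to $\mathcal D$ recovers $\mathsf{profit}(B,v)$. The remainder is zero if $v\notin B$, and identifies the tile otherwise. ∎

**Theorem 2.** *With profit feedback against a $\sigma$-smooth adversary, there is an algorithm with*
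$$R_T=O\big(\sqrt{T\log(T/\sigma)}\,\log^{3/2}T\big).$$
*It uses $O(T^{3/2}/\sigma^3)$ operations per round, and its payments have $O(\log(T/\sigma))$ bits.*

*Proof.* Use the uniform grid, with $K$ the least power of two above $\sqrt T/\sigma$. Let $\tau$ be the largest power of two below $\sigma/(KT^2)$. Run Hull-Mech, but post $\tilde B$ in place of $B$ and decode the feedback by Lemma 6.

Some valuation is unsafe with probability at most $4TK\tau/\sigma\le4/T$. Otherwise the run has the same internal states as under censored feedback, and loses at most $\tau$ more per round. The reduction thus adds $O(1)$ to the bound of Theorem 1. By Lemma 1, rounding the benchmark adds at most $6\sqrt T$. All payments are multiples of $\rho$. ∎

Without smoothness, the grid must itself be learned from profits. Appendix A does this and proves the following.

**Theorem 3.** *With profit feedback and i.i.d. valuations from any distribution, there is an algorithm with $R_T=O(\sqrt T\log^2T)$ that uses polynomially many operations.*

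**Coarser Feedback.** The reduction reads logarithmically many digits of the profit. The next theorem shows that regret $\tilde O(\sqrt T)$ requires $(\frac12-o(1))\log_2T$ bits per round, however they are chosen.

**Theorem 4.** *Suppose that in each round the learner observes only a function of $v^t$, of its own choice, with at most $m$ values. Then $R_T=\Omega(T^{2/3}m^{-1/3})$ on some $2^{-12}$-smooth i.i.d. instance.*

For the trade indicator we prove a stronger lower bound, and an upper bound.

**Theorem 5.** *With one-bit feedback, every learner has $R_T=\Omega(T^{7/9}/\log T)$ on some $2^{-12}$-smooth i.i.d. instance.*

**Theorem 6.** *With one-bit feedback against a $\sigma$-smooth adversary, there is an algorithm with $R_T=O((T/\sigma)^{4/5})$.*

The lower bounds are proved in Appendix B, and Theorem 6 in Appendix C.

## 6 Conclusion and Future Directions

Up to logarithmic factors in the regret, a broker learns as much from its own profit as from both valuations. The main question left open is the exponent under one-bit feedback, which lies in $[7/9,4/5]$. It would also be interesting to find the exact trade-off between regret and the number of observed digits.

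## A Learning the Grid: Proof of Theorem 3

**Sampling the Marginals.** Let $n=\lceil\sqrt T\rceil$. The mechanism $\{b\ge s/n\}$ has profit $s/n-1$ whenever $b\ge1/n$. Its profit thus yields a statistic $\tilde s(v)\in[0,1]$ that equals $s$ in that case. Similarly, $\{1-s\ge(1-b)/n\}$ has profit $(1-b)/n-1$ whenever $s\le1-1/n$. It yields a statistic $\tilde b(v)\in[0,1]$ that equals $b$ in that case.

Post each mechanism $n$ times, at regret $O(n)$. Let $X$ and $Y$ be the two sets of observed statistics, each enlarged by $\{0,1/n,\dots,1\}$.

**The Grid.** Let $\alpha$ be the least positive gap within $X$ or within $Y$, and draw $\xi$ uniformly from $(0,\alpha)$. Place vertical lines at $a-\xi$ for $a\in X\setminus\{0\}$, and horizontal lines at $a+\xi$ for $a\in Y\setminus\{1\}$. The mesh is at most $1/n$. Each column contains exactly one point of $X$, and each row exactly one point of $Y$. Apply Lemma 1, with these points, to a fixed mechanism $A$.

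**The Rounding Loss.** Let $v$ be a fresh valuation. Then $\tilde s(v)$ is exchangeable with the $n$ seller statistics, which has two consequences.

- The probability that $\tilde s(v)$ is at positive distance less than $\alpha$ from $X$ is at most $2/(n+1)$. Indeed, adding it to $X$ then strictly decreases the least positive gap. At most two of the $n+1$ statistics can have this property relative to the others.
- Let $s^-$ be the largest point of $X$ not exceeding $\tilde s(v)$. Then $\mathbb E[q(\tilde s(v))-q(s^-)]\le1/(n+1)$, because the $n+1$ such increments sum to at most $1$.

The symmetric statements hold for the buyer. Suppose that $b\ge1/n$, that $s\le1-1/n$, and that the event in the first item occurs for neither agent. Then $\hat s=s^-\le s$, and symmetrically for $\hat b$, so Lemma 1 applies.

If instead $b<1/n$ or $s>1-1/n$, then $A$ earns at most $1/n$. The mechanism $A'\subseteq\{b-s\ge-2/n\}$ earns at least $-3/n$. Altogether, $A'$ loses $O(1/n)$ per round in expectation.

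**The Remaining Rounds.** Let $K$ be the least power of two above $2n$. Add uniformly random lines to obtain a $K$-grid, in which $A'$ is still a grid mechanism. Proceed as in Theorem 2, with $\tau\le\alpha/(KT^2)$ small enough for Lemma 6.

Given $X$ and $Y$, the position of each line has density at most $1/\alpha$ and is independent of later valuations. So all later valuations are safe with probability at least $1-4/T$. Theorem 1 completes the proof. ∎

## B Lower Bounds

### B.1 The Instances

By (1) and Fubini's theorem, the expected profit of $A$ under a density $f$ is $\int_A\phi_f$, where
$$\phi_f=(b-s)f-Vf,\qquad Vf(s,b)=\int_b^1f(s,b')\,db'+\int_0^sf(s',b)\,ds'.$$

**Prescribing $\phi_f$.** Let $Q=[0,\frac18]\times[\frac78,1]$, and let $Q'$ be its lower-right quadrant. On $L^\infty(Q)$, the positive operator $V/(b-s)$ has norm at most $1/3$. The Neumann series therefore solves $\phi_f=\chi$ on $Q$ with $\|f\|_\infty\le2\|\chi\|_\infty$. For $\chi=\mathbf 1_{Q\setminus Q'}$, its first two terms give $f\ge1/8$.

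Now let $\psi$ be supported on $Q'$ with $|\psi|\le1$, and take $\chi=\mathbf 1_{Q\setminus Q'}+\psi/32$. The solution lies in $[1/16,2]$. Normalizing gives a density $f_0$ on $Q$ with values in $[2,2048]$. The function $\phi_{f_0}$ is positive on $Q\setminus Q'$, nonpositive outside $Q$, and equal to $\kappa\psi$ on $Q'$ for some $\kappa\ge1$.

**Corridors.** Use the coordinates $u=s+b-1$ and $\omega=b-s-\frac{13}{16}$, and let $R=\{|u|,|\omega|\le\frac1{32}\}\subseteq Q'$. Up to a null set, a mechanism meets $R$ in $\{\omega\ge\omega_A(u)\}$, for a $1$-Lipschitz function $\omega_A$ with values in $[-\frac1{32},\frac1{32}]$.

Fix a small $r>0$. Let $\Delta=2r+4\sqrt r$ and $J=\lfloor1/(64\Delta)\rfloor$. For $1\le j\le J$, *corridor $j$* is the strip $|\omega-j\Delta|\le r$ in $R$. A mechanism *cuts* a corridor if the graph of $\omega_A$ meets it.

Let $d(\omega)$ be the distance from $\omega$ to $\bigcup_j[j\Delta-r,j\Delta+r]$, and choose $\psi=d'(\omega)\mathbf 1_R$. Then, for a constant $\Pi$,
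$$\int_A\phi_{f_0}\le\Pi-\frac\kappa2\int d(\omega_A(u))\,du,$$
with equality when $Q\setminus Q'\subseteq A\subseteq Q$. Crossing the gap between two corridors contributes at least $4r$ to the last integral. So a mechanism that cuts $\ell\ge1$ corridors earns at most $\Pi-2r(\ell-1)$ under $f_0$.

**Perturbations.** In corridor $j$, place $k=\lfloor1/(32r)\rfloor$ squares of side $r$, with sides parallel to the $s$ and $b$ axes, corner to corner along the central line. For each square $S$, let $g_S$ have absolute value $1/(2(\frac{13}{16}+j\Delta))\le1$ on $S$ and vanish elsewhere. It is positive on the upper-left and lower-right quadrants, and negative on the other two. For parameters $\theta_S\in[-1,1]$, the density
$$f_\theta=f_0+\sum_S\theta_Sg_S$$
takes values in $[1,2^{12}]$ on $Q$.

Both marginals of $g_S$ vanish. Hence $\phi_{g_S}$ is supported on $S$ and has integral zero. The parameters of a corridor that $A$ does not cut thus affect neither its profit nor its trade probability. On $S$ we have $|\phi_{g_S}-\frac12\operatorname{sign}g_S|\le2r$, so
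$$\Big|\int_A\phi_{g_S}-\frac{r^2}8c_S(A)\Big|\le2r^3,\qquad\text{where } c_S(A)=\frac4{r^2}\int_A\operatorname{sign}g_S.\tag{5}$$
Monotonicity gives $|c_S(A)|\le1$. Taking only the upper-left quadrant gives $c_S=1$, and taking all but the lower-right one gives $c_S=-1$. These choices can be made independently along a corridor, by a mechanism that cuts no other corridor. So the optimal expected profit satisfies, for every $j$,
$$\mathrm{OPT}\ge\Pi+\frac{r^2}8\sum_{S\text{ in corridor }j}|\theta_S|-2kr^3.\tag{6}$$
Below, transcripts include the learner's random seed.

### B.2 Proof of Theorem 4

We use Assouad's method. Give the squares of corridor $1$ independent uniform signs, and set the other parameters to zero. By (5) and (6), posting $A$ incurs regret at least
$$\frac{r^2}8\sum_S(1-\theta_Sc_S(A))-4kr^3,$$
where $S$ ranges over that corridor.

Let $F$ be a level set of the feedback function. It has probability at least $|F\cap Q|$, and flipping $\theta_S$ changes this probability by at most $2|F\cap S|$. Moreover, $\sum_S4|F\cap S|^2\le4r^2|F\cap Q|$. Bound KL divergence by $\chi^2$ divergence and apply the chain rule. The $k$ divergences between the transcript under $\theta$ and under a single flip then sum to at most $4mr^2T$.

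Take $r=c(mT)^{-1/3}$ for a small constant $c$, so that their average is at most $1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Hence $\sum_S\mathbb E[\theta_Sc_S(A^t)]\le k/2$ in every round. The regret per round is at least $kr^2/16-4kr^3=\Omega(r)$. ∎

### B.3 Proof of Theorem 5

We hide a better corridor among $J\asymp r^{-1/2}$ others. Recognizing it takes about $r^{-4}$ cuts, and cutting several corridors at once is proportionally more expensive.

Let $r=T^{-2/9}$, $n=\lfloor r^{-4}\rfloor$ and $D=2\lceil\log_2(1/r)\rceil$, with $T$ large. We use the moment-matching priors of Lepski et al. (1999), as stated by Cai and Low (2011, Lemma 1): for every even $D$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and
$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0=\Omega(1/D).$$
Under $\mathbb P_0$, all parameters are drawn independently from $\nu_0$. Under $\mathbb P_j$, those of corridor $j$ are drawn from $\nu_1$ instead.

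**The Cost of a Cut.** By Hoeffding's inequality, with $\mathbb P_j$-probability $1-o(1)$ the sum of $|\theta_S|$ over corridor $j$ exceeds that over every other corridor by $\Omega(k/D)$. On this event, a mechanism that cuts $\ell$ corridors has regret
$$\Omega(r/D)\cdot\max\{\ell,1\},\tag{7}$$
unless it cuts corridor $j$ alone. For $\ell\le1$ this follows from (5) and (6). For $\ell\ge2$, each cut corridor adds at most $r/4$ to the profit. The profit is then at most $\Pi-2r(\ell-1)+\ell r/4\le\Pi-\ell r/2$, while $\mathrm{OPT}\ge\Pi$.

**Few Cuts Reveal Little.** Stop the transcript once corridor $j$ has been cut $n$ times. We claim that its laws under $\mathbb P_0$ and $\mathbb P_j$ are at total variation distance $o(1)$.

Fix all parameters except one parameter $\theta_S=z$ of corridor $j$. The likelihood ratio relative to $z=0$ is the polynomial
$$\Lambda(z)=\prod_t(1+zX_t)=\sum_a\Lambda_az^a.$$
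Here $X_t=e_t/\pi_t$ on a trade and $X_t=-e_t/(1-\pi_t)$ otherwise, where $e_t=\int_{A^t}g_S$ and $\pi_t$ is the trade probability at $z=0$.

We have $|e_t|\le r^2$. If $e_t\ne0$, then $A^t$ contains one point of $S$ and misses another. By monotonicity, it contains the upper-left corner square of $Q$ of side $1/64$ and misses the lower-right one. So $2^{-12}\le\pi_t\le1-2^{-12}$.

Under $z=0$, the $X_t$ are therefore martingale differences whose conditional variances sum to $O(nr^4)=O(1)$ surely. For complex $z$, this gives $\mathbb E|\Lambda(z)|^2\le e^{O(|z|^2)}$. Averaging over the circle $|z|=2$ yields $\mathbb E\Lambda_a^2=O(4^{-a})$. Since the first $D$ moments agree,
$$\mathbb E\Big|\int\Lambda\,d(\nu_1-\nu_0)\Big|\le2\sum_{a>D}\mathbb E|\Lambda_a|=O(2^{-D}).$$
Replacing the $k$ priors one at a time bounds the distance by $O(k2^{-D})=o(1)$, as claimed.

**Counting Cuts.** Let $\ell_t$ be the number of corridors cut in round $t$, and let $N=Jn/4$. Then $N\le T$ and $N=\Theta(T)$. Let $t^*$ be the first time at which $\sum_{t\le t^*}\max\{\ell_t,1\}\ge N$. Let $E_j$ be the event that corridor $j$ is cut fewer than $n$ times by time $t^*$.

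At most $(N+J)/n\le J/2$ of these events fail, so $\mathbb P_0(E_j)\ge1/2$ for some $j$. The stopped transcript determines $E_j$, so $\mathbb P_j(E_j)\ge1/2-o(1)$. The regret of every round is nonnegative. By (7), the expected regret under $\mathbb P_j$ is thus
$$\Omega\big((N-n)\,r/D\big)=\Omega(T^{7/9}/\log T).\qquad∎$$

## C Learning from One Bit: Proof of Theorem 6

We run exponential weights on paths, as in combinatorial bandits (Cesa-Bianchi and Lugosi, 2012). Profit is not observed, so we split it into a part estimated during play and a part estimated by probes. Lunghi et al. (2026) use a split of this kind for gains from trade.

**The Sampling Walk.** Use the uniform grid with $K\ge2$. An edge $e$ has tail $e^-=(e^-_1,e^-_2)$ and head $e^+$. Let $P$ be the current distribution on paths, with edge marginals $P(e)$. Let $P_0$ be uniform on $2K+2$ paths, one containing each grid line.

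The unit flow $F=(1-1/K)P+P_0/K$ satisfies $F(e)\ge\max\{P(e)/2,\,1/(3K^2)\}$. Write $F(z)$ for the flow through a vertex $z$. Let $B$ be the random path that leaves $z$ along $e$ with probability $F(e)/F(z)$. Its edge marginals are $F$.

**Decomposing the Profit.** Fix $v$. Let $c_e$ indicate that $e$ is horizontal and $v$ lies above it in its column. Let $r_e$ indicate that $e$ is vertical and $v$ lies to its left in its row. For every path $A$,
$$\sum_{e\in A}c_e=\sum_{e\in A}r_e=\mathbf 1_A(v),\qquad K\,\mathsf{profit}(A,v)=\sum_{e\in A}(e_2^-c_e-e_1^-r_e).$$
Let $C(z)$ and $R(z)$ be the expected sums of $c_e$ and $r_e$ along the walk started at $z$. Put
$$\chi_e=\frac{\mathbf 1\{e\in B\}}{F(e)}-\frac{\mathbf 1\{e^-\in B\}}{F(e^-)},\qquad D(e)=\mathbb E[\mathbf 1_B(v)\chi_e].$$
By the Markov property,
$$D(e)=c_e+C(e^+)-C(e^-)=r_e+R(e^+)-R(e^-).$$
Summation by parts then gives
$$K\,\mathsf{profit}(A,v)=\sum_{e\in A}(e_2^--e_1^-)D(e)+\sum_{e\in A\text{ vertical}}C(e^+)-\sum_{e\in A\text{ horizontal}}R(e^+).\tag{8}$$

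Each vertex $z$ has two *probes*. The first goes up to $(0,z_2)$, right to $z$, and then follows the walk. It trades with probability $R(z)$. The second posts the prices $z/K$, and its trade indicator equals $R(z)-C(z)$.

**The Algorithm.** With probability $1-1/K$, post $B$. Otherwise post a uniformly random probe, so that each probe has probability $1/N$, where $N=2K(K+1)^2$. Importance weighting gives unbiased estimates of $D$, $R$ and $C$. Substituting them in (8) gives an unbiased estimate $\hat g_t(A)$ of the profit. Set $P(A)\propto\exp(\eta\sum_{t'<t}\hat g_{t'}(A))$, with $\eta=1/(12K^3)$.

**The Analysis.** In a probe round, $|\hat g_t(A)|\le N/K$, and the estimate is nonzero for at most $4K$ probes. These rounds contribute at most $4N/K=O(K^2)$ to $\mathbb E\hat g_t(A)^2$.

In the other rounds, $|\hat g_t(A)|\le12K^3$. Along a fixed path $A$, the $\chi_e$ are martingale differences for the steps of $B$, and $\mathbb E\chi_e^2\le1/F(e)$. These rounds therefore contribute at most $2\sum_{e\in A}1/F(e)$. The average of this quantity over $A\sim P$ is $2\sum_eP(e)/F(e)=O(K^2)$.

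In both cases $\eta|\hat g_t|\le1$. The standard second-order bound for exponential weights shows that the expected regret of the distributions $P$ against any path is at most
$$\frac1\eta\ln\binom{2K}K+\eta\sum_t\mathbb E\sum_AP(A)\hat g_t(A)^2=O(K^4+T/K).$$
Profit is additive over edges, so the learner's expected profit is within $O(1/K)$ of that of $P$ in each round. Lemma 1 adds $6T/(\sigma K)$. Taking $K=\lceil(T/\sigma)^{1/5}\rceil$ proves the theorem. ∎
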